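\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Exact Worst-Case Throughput of Finite-Buffer Scheduling for Cooperative Multi-Hop Cognitive Radio Networks with Fixed Routes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much throughput a given amount of relay storage guarantees under arbitrary interference. The model has fixed routes, per-route queues, unit-rate links, backlogged sources, and no dropping or coding. We prove that the largest fraction of the capacity region achievable on every conflict graph equals the throughput of an interference-free tandem of independent exponential servers with the same storage limits. On $H$-hop routes, this fraction is exactly $(H+1)/(4H-2)$ for one-packet buffers and exactly $W/(W+H-1)$ for a window of $W$ packets. For $q$-packet buffers it is at least $1-10/(3q)$, whatever the size of the network. The worst-case mean delay at a fixed load is, asymptotically in $H$, that of $H$ M/M/1 queues in series. The guarantees also hold under i.i.d.\ ON/OFF fading, and we give max-weight algorithms for elastic and inelastic primary users that need no channel statistics. The networks proving optimality are static and, for fixed $H$, have many primary pairs. With one primary pair and routes of unrestricted length, the worst-case fraction for $q$-packet buffers is the limit as $H\to\infty$, which is $1/4$ for $q=1$.
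\end{abstract}

\section{Introduction}

In a cooperative Cognitive Radio Network (CRN), secondary users (SUs) forward the packets of a primary user (PU) and are paid with access to the channel. When storage is unlimited, the capacity region of such a network is known and is attained by back-pressure scheduling \cite{TE,Neely}. In practice a relay lends only a little memory, and the PU wants a small delay. The basic question is therefore how much of the capacity survives a given limit on storage.

Giaccone, Leonardi and Shah \cite{GLS} and Le, Modiano and Shroff \cite{LMS} obtained throughput guarantees with finite relay buffers. Xue and Ekici \cite{XE} developed such guarantees for cooperative CRNs with $N$ relays and an arbitrary conflict graph. To come within $\epsilon$ of the optimum, their bounds ask for buffers of order $N/\epsilon$ for an inelastic PU, and of order $KN/\epsilon$ for an elastic PU with $K$ fixed routes. Their delay bound for fixed routes is linear in the hop count, but its coefficient is this buffer size. Delay bounds that do not grow with the rest of the network were obtained for a constant fraction of capacity under one-hop interference in \cite{JS,HLW}. Of these, \cite{HLW} is closest to our achievability result, since it combines windows with randomized rate-based scheduling. Stochastic network calculus gives end-to-end bounds for routes with dependent links \cite{Ciucu}, and Jones and Modiano \cite{JM} construct schedules that meet hard deadlines. To our knowledge, the best guarantee valid for all conflict graphs has not been identified.

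We identify it for fixed routes. Take one route, remove all interference, and let each hop be an independent exponential server of rate one that stalls whenever it has no packet or a storage limit would be violated. Let $\theta$ be the throughput of this tandem. We show that a fraction $\theta$ of the capacity region is achievable in every network, and that no larger fraction is. Thus the worst possible interference costs exactly as much as exponential service times, even though the worst networks contain no randomness.

The results, all for the model of Section 2, are as follows. (1) The worst-case fraction equals $\theta$ for every route length and every system of buffer and window limits. In particular, $\lceil 10/(3\epsilon)\rceil$ packets per relay and route give a $1-\epsilon$ fraction of capacity in any network. (2) For one elastic PU pair, as in \cite{XE}, the worst-case fraction for $q$-packet buffers is the limiting throughput of long tandems. (3) The worst-case mean delay is given, asymptotically in the hop count, by the M/M/1 formula. (4) Max-weight algorithms of the form used in \cite{XE}, with new hop weights, approach the guarantee $\theta$ without knowing the channel statistics.

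Achievability rests on an identity: if the packet counters of a route are perturbed by a suitable random profile, the probability of a unique minimum is the same in every state, and it equals $\theta$. The converse uses conflict graphs of Kneser type at many time scales at once. Kneser graphs are the classical examples separating fractional from integral coloring \cite{Lovasz}. Describing a tandem by counters and minima is standard for exclusion processes and queues with blocking \cite{Sepp,Martin}. Convex comparison with exponential servers has been used for wired networks \cite{Mitz}, and independence has been used as a bound in network calculus \cite{NSC}. Our online algorithms use the drift-plus-penalty method \cite{Neely} and the product weights of \cite{GLS,LMS,XE}.

Section 2 gives the model. Section 3 states and proves the worst-case results. Section 4 presents the online algorithms, and Section 5 concludes.

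\section{Network Model}

We describe the network, then the storage limits, and then the tandem with which the network will be compared.

\subsection{Network Elements and Capacity Region}

Time is slotted, and a scheduled link carries one packet. The conflict graph on the links is arbitrary, except that two links with a common node must conflict. In each slot a random set of links is ON, and the scheduler observes it. These sets are i.i.d.\ over time and may have any joint law across links. The network is \emph{static} if all links are always ON.

There are $K$ loop-free routes. Route $k$ has $H_k\ge2$ hops and leads from a PU source to a PU destination through a set $\mathcal S_k$ of SUs. Routes may share nodes and links, and they may belong to one PU pair or to several. Each SU $l$ also has a one-hop link for its own traffic. All sources are backlogged. Packets are neither dropped nor coded.

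A \emph{schedule} consists of indicators $\sigma^k_i$ for hop $i$ of route $k$ and $s_l$ for the link of SU $l$. It is feasible if the links it uses are distinct, ON and free of conflicts. A \emph{stationary scheduler} draws a feasible schedule in each slot from a law that depends only on the current ON set. The capacity region with unlimited storage is \cite{TE,Neely}
\[
\Lambda=\{(\lambda,r):\ \text{some stationary scheduler has } \E\sigma_i^k=\lambda_k \text{ and } \E s_l=r_l \text{ for all } i,k,l\}.
\]

In the \emph{elastic} model of \cite{XE}, each packet admitted to route $k$ entitles every SU in $\mathcal S_k$ to send $\rho_k$ packets of its own, where $\rho_k\ge0$ is an integer. The optimal PU throughput is then
\[
\lambda^*=\max\Big\{\sum_k\lambda_k:\ (\lambda,r(\lambda))\in\Lambda\Big\},
\qquad r_l(\lambda)=\sum_{k:\,l\in\mathcal S_k}\rho_k\lambda_k .
\]
In the \emph{inelastic} model, the PU requires a given rate and the SU utility is maximized.

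\subsection{Queueing Structure and Storage Rules}

Each relay keeps one queue per route. Consider a route with $H$ hops, and let $h_i(t)$ count the packets that cross hop $i$ before slot $t$, so that $h(0)=0$. For $i<j$, the relays between hops $i$ and $j$ hold $h_i-h_j$ packets.

A \emph{storage rule} $C$ is a set of limits
\begin{equation}\label{eq:rule}
h_i-h_j\le c_{ij}
\end{equation}
with $i<j$ and integers $c_{ij}\ge1$, such that every relay is covered by some limit. The two main examples are:
\begin{itemize}
\item the buffer rule $\mathrm{Buf}(q,H)$, which requires $h_i-h_{i+1}\le q$ for all $i<H$;
\item the window rule $\mathrm{Win}(W,H)$, which requires $h_1-h_H\le W$.
\end{itemize}
We always include among the inequalities \eqref{eq:rule} the conditions $h_{i+1}-h_i\le c_{i+1,i}=0$, which say that queues are nonnegative.

Let $\X\subset\mathbb Z^H$ be the set of solutions. It is finite up to adding a constant to all coordinates. Hop $i$ is \emph{enabled} at $h\in\X$ if $h+e_i\in\X$, where $e_i$ is the $i$th unit vector. If all hops of a set $S$ are enabled, then $h+\one_S\in\X$, because each inequality has only one positive term.

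The \emph{throughput} and \emph{mean backlog} of the route are
\[
\liminf_{T\to\infty}\frac{\E h_H(T)}{T}
\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\{h_1(t)-h_H(t)\}.
\]
Following Little's law, we define the \emph{mean delay} as mean backlog divided by throughput. It is counted from a packet's first hop.

The \emph{efficiency} of $C$ is the supremum of all $\alpha$ with the following property. For every network whose routes have $H$ hops and every $(\lambda,r)\in\Lambda$, some scheduler obeys $C$ on each route, gives each route $k$ throughput at least $\alpha\lambda_k$, and gives each SU $l$ rate $r_l$.

\subsection{The Exponential Tandem}

Give the $H$ hops independent Poisson clocks of rate one. Start from $\eta(0)=0$, and increase $\eta_i$ by one whenever clock $i$ rings and hop $i$ is enabled. Define
\[
\theta(C)=\lim_{\tau\to\infty}\E\eta_H(\tau)/\tau .
\]
The proof of Lemma \ref{lem:iso} shows that the limit exists.

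We will use the following \emph{domination property}. Let $x(\tau)\in\mathbb R^H$ satisfy the inequalities of $C$ at all times, with $x(0)\le0$. Suppose that $x_i$ increases only when clock $i$ rings, and then by at most one. Then $x\le\eta$ at all times. Indeed, if clock $i$ rings and $\eta_i$ does not move, then $\eta_i=\eta_j+c_{ij}$ for some $j$, and so $x_i\le x_j+c_{ij}\le\eta_i$ by induction over the rings.

\begin{proposition}\label{prop:values}
For all $H\ge2$ and $q,W\ge1$,
\[
\theta(\mathrm{Win}(W,H))=\frac{W}{W+H-1},\qquad
\theta(\mathrm{Buf}(1,H))=\frac{H+1}{4H-2},
\]
\[
1-\frac{10}{3q}\le\theta(\mathrm{Buf}(q,H))\le 1-\frac1{q+1}.
\]
Moreover, $\theta(\mathrm{Buf}(q,H))$ is nonincreasing in $H$. Its limit $\theta_q$ satisfies $\theta_1=1/4$.
\end{proposition}

\begin{proof}
Under the window rule, the $H-1$ relay queues and the unused part of the window form a closed cycle of $H$ identical exponential servers with $W$ customers. The stationary law is uniform on the $\binom{W+H-1}{H-1}$ states, so a given server is busy with probability $W/(W+H-1)$.

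Under $\mathrm{Buf}(1,H)$, the tandem is the totally asymmetric exclusion process on $L=H-1$ sites with entry, hopping and exit rates one. Its stationary current is $(L+2)/(4L+2)$ \cite{DEHP}.

Monotonicity in $H$ follows by applying domination to the first $H$ hops of a longer tandem. For $H=2$ the buffer rule is a window rule, which gives the upper bound. The lower bound is trivial for $q\le3$ and is proved for $q\ge4$ in Lemma \ref{lem:explicit}.
\end{proof}

\section{Worst-Case Throughput and Delay of the CRN}

\subsection{Main Results}

\begin{theorem}\label{thm:main}
The efficiency of every storage rule $C$ equals $\theta(C)$. More precisely:
\begin{itemize}
\item[(a)] In any network, let route $k$ have storage rule $C_k$, and let $(\lambda,r)\in\Lambda$. Some scheduler obeys these rules, gives each route $k$ throughput at least $\theta(C_k)\lambda_k$, and gives each SU $l$ rate $r_l$.
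\item[(b)] For every rule $C$ on $H$ hops and every $\delta>0$, there are a static network of $H$-hop routes, each with its own PU pair, and a point $(\lambda,0)\in\Lambda$ with all $\lambda_k>0$, such that every scheduler obeying $C$ leaves some route $k$ with throughput at most $(\theta(C)+\delta)\lambda_k$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:one}
Fix a buffer size $q\ge1$ and a common reward $\rho_k=\rho$. Consider elastic networks with one PU pair, routes of any number and length, and $\lambda^*>0$. The infimum over these networks of
\[
\frac{\text{best total PU throughput with $q$-packet buffers and all rewards paid}}{\lambda^*}
\]
equals $\theta_q$. It is unchanged if only static networks are allowed. For one-packet buffers it is $1/4$.
\end{theorem}

\begin{theorem}\label{thm:delay}
Fix a load $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] In any network, for any $(\lambda,r)\in\Lambda$ with all $\lambda_k>0$, some scheduler gives the SUs the rates $r$, and gives each route $k$ throughput at least $\alpha\lambda_k$ and mean delay at most
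\[
\frac{H_k}{(1-\alpha)\lambda_k}.
\]
\item[(b)] For every $\delta\in(0,1)$ and all sufficiently large $H$, there are a static network of $H$-hop routes, each with its own PU pair, and a point $(\lambda,0)\in\Lambda$ with all $\lambda_k>0$, for which the following holds. Every scheduler that gives each route $k$ throughput at least $\alpha\lambda_k$, even with unlimited storage, has mean delay at least $(1-\delta)H/((1-\alpha)\lambda_k)$ on some route $k$.
\end{itemize}
\end{theorem}

\emph{Remark 1 (Independence of Network Size):} The guarantee for a route depends only on its own length and storage rule. By Proposition \ref{prop:values}, buffers of 34 packets give 90\% of capacity in every network, and so does a window of nine packets per relay. The SU rates are not reduced.

\emph{Remark 2 (Order-Optimal Delay):} The bound in Theorem \ref{thm:delay} is the mean sojourn time in $H_k$ M/M/1 queues with service rate $\lambda_k$ and arrival rate $\alpha\lambda_k$. Delay is thus linear in the hop count at every load below capacity, with a coefficient that cannot be improved in general.

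\emph{Remark 3 (Scope of the Converses):} The converses apply to centralized schedulers with unlimited computation. The networks they use are very large, and their conflict graphs are dense. A particular network, such as a line with local interference, can do better than $\theta$.

We prove the achievability statements in Subsection 3.2 and the converses in Subsections 3.3 and 3.4.

\subsection{Proof of Achievability}

Fix a storage rule $C$. Let a point $a\in\X$ evolve by the moves opposite to those of the tandem: at rate one, each $a_i$ decreases by one if the result lies in $\X$. Up to adding a constant to all coordinates, this is a finite Markov chain. Choose a stationary law, and from now on let $a$ be a sample from it, normalized by $a_1=0$. For $h\in\mathbb Z^H$ put
\begin{align*}
g(h)&=\E\{\min_i(h_i-a_i)-\min_i(-a_i)\},\\
w_i(h)&=\Prob\{h_i-a_i<h_j-a_j\text{ for all }j\ne i\}.
\end{align*}
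The function $g$ is nondecreasing, and it equals $c$ at the constant vector $(c,\dots,c)$. Hence $h_H\le g(h)\le h_1$ on $\X$.

\begin{lemma}\label{lem:iso}
For every $h\in\X$:
\begin{itemize}
\item[(i)] if $w_i(h)>0$, then hop $i$ is enabled;
\item[(ii)] $g(h+\one_S)-g(h)\ge\sum_{i\in S}w_i(h)$ for every set $S$ of hops, with equality if $|S|=1$;
\item[(iii)] $\sum_{i=1}^H w_i(h)=\theta(C)$.
\end{itemize}
Furthermore, $\E\eta_H(\tau)\le\theta(C)\tau$ for all $\tau\ge0$.
\end{lemma}

\begin{proof}
Suppose that $i$ is the unique minimizer of $h-a$. By integrality, $h_i-a_i+1\le h_j-a_j$ for all $j\neq i$. Since both $a$ and $h$ lie in $\X$, we get
\[
(h_i+1)-h_j\le a_i-a_j\le c_{ij},
\qquad
a_j-(a_i-1)\le h_j-h_i\le c_{ji},
\]
whenever the corresponding inequality belongs to the rule. Therefore
\begin{equation}\label{eq:both}
i\text{ is the unique minimizer of }h-a\quad\Longrightarrow\quad h+e_i\in\X\ \text{ and }\ a-e_i\in\X .
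\end{equation}
This proves (i).

Adding $\one_S$ to $h$ never lowers the minimum of $h-a$. It raises the minimum by one if the minimizer is unique and lies in $S$. When $|S|=1$, the minimum rises in no other case. This proves (ii).

For (iii), fix $h$ and consider the function $a\mapsto a_1+\min_j(h_j-a_j)$. It does not change when a constant is added to $a$, so its mean drift under the stationary law is zero. The move $a\to a-e_i$ raises the minimum by one if $i$ is the unique minimizer, and otherwise leaves it unchanged. By \eqref{eq:both}, this move is always permitted in the first case. The term $a_1$ falls by one under the move $a\to a-e_1$. Hence
\[
\sum_i w_i(h)=\Prob\{a-e_1\in\X\}.
\]
The right side does not depend on $h$. Call it $\theta'$.

By (i) and the equality in (ii), $g(\eta(\tau))$ has drift exactly $\theta'$ in every state. Thus $\E g(\eta(\tau))=\theta'\tau$. Since $\eta_H\le g(\eta)\le\eta_1$ and $\eta_1-\eta_H$ is bounded, the limit $\theta(C)$ exists and equals $\theta'$, and $\E\eta_H(\tau)\le\theta'\tau$.
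\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
In each slot, draw a schedule from the stationary scheduler associated with $(\lambda,r)$. Let each scheduled SU link transmit, and let each scheduled hop transmit if it is enabled. The storage rules are then obeyed, and the SUs receive the rates $r$.

Let $g_k$ and $w^k$ be the functions associated with $C_k$. The drawn schedule is independent of the counters, so Lemma \ref{lem:iso} gives
\[
\E\{g_k(h^k(t+1))-g_k(h^k(t))\mid h^k(t)\}\ \ge\ \sum_i w^k_i(h^k(t))\,\E\sigma_i^k\ =\ \theta(C_k)\lambda_k .
\]
Summing over $t$ proves the claim, because $g_k(h^k)-h^k_{H_k}$ is bounded.
\end{proof}

Apply this scheduler to an optimal elastic vector $(\lambda,r(\lambda))$. Route $k$ gets a throughput between $\theta_q\lambda_k$ and $\lambda_k$, so the SU rates $r(\lambda)$ cover all rewards. The ratio in Theorem \ref{thm:one} is therefore at least $\theta_q$.

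For Theorem \ref{thm:delay}(a), give route $k$ the window $W=\lceil\alpha(H_k-1)/(1-\alpha)\rceil$. Its throughput is at least $\lambda_kW/(W+H_k-1)\ge\alpha\lambda_k$, and its backlog never exceeds $W$. Its mean delay is therefore at most
\[
\frac{W+H_k-1}{\lambda_k}\le\frac{H_k}{(1-\alpha)\lambda_k}.
\]

\subsection{Construction of the Worst-Case Networks}

We build a static network in which no sequence of schedules serves a typical route much better than independent Poisson clocks would. The main difficulty is that a scheduler can repeat schedules, which makes the service of a link correlated over time. We handle this by using routes with many different rates, and showing that repetitions can help only a small fraction of the rate classes.

The construction has positive integer parameters $\tau,n,\kappa_1,J,M$, where $M$ is a large multiple of $\kappa_1n^J$. For $1\le j\le J+1$ set
\[
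\kappa_j=\kappa_1n^{j-1},\qquad p_j=\kappa_j/M,\qquad T_j=\tau/p_j .
\]
The $T_j$ are integers, and $T_j=nT_{j+1}$.

For $1\le j\le J$, \emph{class $j$} has one $H$-hop route for every $H\times\kappa_j$ array of distinct elements of $\{1,\dots,M\}$. The \emph{label} of hop $i$ is the set of entries in row $i$. All routes are node-disjoint, and two links conflict exactly when their labels are disjoint. In particular, the links of one route conflict with each other, so the condition on common nodes holds. The SUs' own links play no role here.

The links whose labels contain a given element form a feasible schedule. Choosing this element uniformly serves every class-$j$ link at rate $p_j$. Hence $\Lambda$ contains the point that gives rate $p_j$ to every class-$j$ route.

\begin{lemma}\label{lem:converse}
Let $C$ be a storage rule on $H\ge2$ hops, or let $C$ consist only of the inequalities $h_{i+1}\le h_i$. Let $\eta$ be its tandem. For every integer $\tau\ge1$, the other parameters can be chosen, with $M$ as large as desired, so that every scheduler obeying $C$ satisfies
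\begin{equation}\label{eq:converse}
\frac1J\sum_{j=1}^J\Big(\tau\,\frac{\bar\lambda_j}{p_j}-\bar b_j\Big)\le\E\eta_H(\tau)+1 .
\end{equation}
Here $\bar\lambda_j$ and $\bar b_j$ are the throughput and the mean backlog, averaged over the routes of class $j$.
\end{lemma}

\begin{proof}
Fix any sequence of schedules and a starting slot $t_0$. For each $j\le J+1$, cut $[t_0,t_0+T_1)$ into \emph{$j$-frames} of length $T_j$. For $j\le J$, a $j$-frame consists of $n$ frames of length $T_{j+1}$, which we call its \emph{cells}. The proof uses two more positive integers, $R$ and $D$.

\emph{Step 1: a concave bound on the progress in a frame.}
For $X\in\mathbb R_+^{H\times n}$, let $\Phi(X)$ be the maximum of $x_H(n)$ over real vectors $x(0),\dots,x(n)$ that satisfy the inequalities of $C$ and
\[
x(0)\le0,\qquad x_i(v)\le x_i(v-1)+X_{iv}\quad(1\le i\le H,\ 1\le v\le n).
\]
As the value of a linear program with right side $X$, the function $\Phi$ is concave and nondecreasing. Also,
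\[
0\le\Phi(X)\le\min_i\sum_vX_{iv}.
\]
Take a route and a $j$-frame $[s,s+T_j)$, and suppose that hop $i$ transmits at most $X_{iv}$ times in cell $v$. The choice $x_i(v)=h_i(s+vT_{j+1})-h_1(s)$ is feasible, so
\begin{equation}\label{eq:progress}
h_H(s+T_j)-h_1(s)\le\Phi(X).
\end{equation}

\emph{Step 2: the structure of a schedule.}
Call slot $t$ \emph{regular} if some element belongs to all labels scheduled in it, and fix such an element $z_t$. For an irregular slot we use a standard argument on intersecting families. Pick a scheduled label $A$, and for each $z\in A$ pick a scheduled label $B_z$ that omits $z$. Every scheduled label meets $A$ in some $z$, and it also meets $B_z$. So there is a list of at most $\kappa_J^2$ two-element sets such that every scheduled label contains one of them.

Now fix $j\le J$ and a $j$-frame. For any $H\times\kappa_j$ array, let $X_{iv}$ count the slots of cell $v$ in which row $i$ contains $z_t$ (for a regular slot) or a listed pair (for an irregular slot). Then \eqref{eq:progress} holds with this $X$ for every class-$j$ route.

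Draw the entries of the array independently and uniformly. Conditioned on being distinct, they give a uniform class-$j$ route. Since $\Phi\ge0$, the average of $\Phi(X)$ over class $j$ is at most
\begin{equation}\label{eq:cond}
\frac{\E\Phi(X)}{1-H^2\kappa_J^2/M}.
\end{equation}
Steps 3 to 5 bound $\E\Phi(X)$ for independent entries.

\emph{Step 3: truncation.}
A row contains a given element with probability at most $p_j$, and a given pair with probability at most $p_j^2$. If $M\ge\kappa_J^3$, every row sum of $X$ therefore has mean at most $p_jT_j=\tau$. The first two rows are independent, so Markov's inequality gives $\Prob\{\Phi(X)>y\}\le\tau^2/y^2$. With $\Phi_R=\min\{\Phi,R\}$, it follows that
\[
\E\Phi(X)\le\E\Phi_R(X)+\tau^2/R .
\]
The function $\Phi_R$ is also concave and nondecreasing.

\emph{Step 4: repeated elements.}
For an element $z$, let $m_z$ be the number of regular slots of the frame with $z_t=z$. An element with $m_z\ge1$ is called
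\begin{itemize}
\item \emph{heavy} if $m_z>D$;
\item \emph{split} if $m_z\le D$ and its slots lie in more than one cell;
\item \emph{good} otherwise.
\end{itemize}
Let $\zeta$ be the fraction of slots of the frame that are regular with $z_t$ split. There are at most $T_j/D$ heavy elements and at most $\zeta T_j$ split elements. Hence the probability that some row contains a heavy element, a split element, or a pair listed for a slot of the frame is at most
\[
H\tau\big(1/D+\zeta+\kappa_J^3/M\big).
\]
Outside this event,
\[
X_{iv}\le Y_{iv}:=\sum_{z\text{ good, in cell }v}m_z\,\nu_{iz},
\]
where $\nu_{iz}$ is the number of entries of row $i$ equal to $z$.

\emph{Step 5: comparison with Poisson clocks.}
The law $\mathrm{Bin}(\kappa,u)$ is within total variation distance $\kappa u^2$ of $\mathrm{Poisson}(\kappa u)$ \cite{LeCam}. Each entry of a row is good with probability at most $T_j/M=\tau/\kappa_j$, and a good entry is uniform over the good elements. So the family $(\nu_{iz})$, with $z$ good, is within distance $H\tau^2/\kappa_1$ of a family of independent $\mathrm{Poisson}(p_j)$ variables. Replace it by that family. This changes $\E\Phi_R(Y)$ by at most $RH\tau^2/\kappa_1$.

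If $G$ is concave and $\nu^{(1)},\dots,\nu^{(m)}$ are independent copies of $\nu$, then
\[
\E G\big(\nu^{(1)}+\dots+\nu^{(m)}\big)\ \ge\ \frac1m\sum_{e=1}^m\E G\big(m\nu^{(e)}\big)\ =\ \E G(m\nu).
\]
Each good element lies in a single cell, so each $\nu_{iz}$ appears in a single entry of $Y$. We may therefore replace the terms $m_z\nu_{iz}$, one at a time, by independent $\mathrm{Poisson}(m_zp_j)$ variables without lowering $\E\Phi_R(Y)$. The entries of $Y$ are then independent Poisson variables with means at most $p_jT_{j+1}=\tau/n$. By monotonicity, the resulting expectation is at most $\E\Phi_R(\Pi)$, where $\Pi$ has independent $\mathrm{Poisson}(\tau/n)$ entries.

Realize $\Pi_{iv}$ as the number of rings of the tandem's clock $i$ in the $v$th of $n$ equal parts of $[0,\tau]$. With probability at least $1-H^2\tau^2/n$, no part contains more than one ring in total. On that event, take any feasible sequence in Step 1 and let it jump from $x(v-1)$ to $x(v)$ at the ring in part $v$, or at the end of that part if it has no ring. The domination property gives $\Phi(\Pi)\le\eta_H(\tau)$. Collecting the errors, we obtain
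\begin{equation}\label{eq:errors}
\E\Phi(X)\le\E\eta_H(\tau)+\frac{\tau^2}{R}
+RH\tau\Big(\frac1D+\zeta+\frac{\kappa_J^3}{M}+\frac{\tau}{\kappa_1}+\frac{H\tau}{n}\Big).
\end{equation}

\emph{Step 6: averaging over the classes.}
For a regular slot $t$, let $o_j(t)$ be the number of regular slots $t'$ with $z_{t'}=z_t$ in the $j$-frame containing $t$. The frames are nested, so
\[
o_1(t)\ge o_2(t)\ge\dots\ge o_{J+1}(t)\ge1 .
\]
The element $z_t$ is split in that $j$-frame exactly when $D\ge o_j(t)>o_{j+1}(t)$. This happens for at most $D$ values of $j$. So if we choose $j\le J$ uniformly and then a $j$-frame uniformly, the mean of $\zeta$ is at most $D/J$.

Now choose $R$ large, then $D$, $\kappa_1$ and $n$, then $J$, and finally $M$. These choices do not depend on the schedules or on $t_0$. By \eqref{eq:progress}--\eqref{eq:errors}, they can be made so that the average of
\[
h_H(s+T_j)-h_1(s)
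\]
over classes $j$, over $j$-frames $[s,s+T_j)$ and over class-$j$ routes is at most $\E\eta_H(\tau)+1$.

\emph{Step 7: averaging over time.}
Sum this bound over $t_0=0,\dots,T-1$. A frame starts at $s=t_0+d$, where its offset $d$ satisfies $0\le d\le T_1-T_j$. For a fixed route and offset, telescoping and the bound $h_H(t)\le t$ give
\[
\sum_{t_0<T}\big(h_H(t_0+d+T_j)-h_1(t_0+d)\big)
\ge T_j\big(h_H(T)-T_1\big)-\sum_{t<T+T_1}\big(h_1(t)-h_H(t)\big).
\]
These estimates hold for every sequence of schedules, so they hold in expectation for a randomized scheduler. Dividing by $T$ and letting $T\to\infty$ yields \eqref{eq:converse}, since $T_j=\tau/p_j$.
\end{proof}

\subsection{Proof of the Converses}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $b$ be the largest backlog allowed by $C$. Lemmas \ref{lem:iso} and \ref{lem:converse} give
\begin{equation}\label{eq:avg}
\frac1J\sum_{j=1}^J\frac{\bar\lambda_j}{p_j}\le\theta(C)+\frac{b+1}{\tau}.
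\end{equation}
Take $\tau\ge(b+1)/\delta$, and let $\lambda_k=p_j$ for each route $k$ of class $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
The lower bound was proved in Subsection 3.2. Given $\delta>0$, choose $H$ and then $\tau$ so that the right side of \eqref{eq:avg}, for $C=\mathrm{Buf}(q,H)$, is at most $\theta_q+\delta$. Call the routes of Subsection 3.3 \emph{blocks}.

For each $j$, join all class-$j$ blocks into one path from a common source to a common destination. Use one additional link between consecutive blocks and one at each end. Take $n^{J-j}$ internally disjoint copies of this path as routes. Label the additional links of these routes with $\kappa_j$-sets so that links with a common node have disjoint labels. This can be done greedily when $M\ge(J+2)\kappa_J$, because the labels at the source have total size $J\kappa_J$, as do those at the destination. As before, labeled links conflict exactly when their labels are disjoint. Each SU's own link conflicts only with the two PU links at that SU.

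Choosing a uniform element again serves every class-$j$ route at rate $p_j$. It leaves each relay of that route free with probability $1-2p_j$, which is at least $\rho p_j$ when $M\ge(\rho+2)\kappa_J$. Hence
\[
\lambda^*\ge\sum_{j=1}^Jn^{J-j}p_j=Jp_J .
\]

With $q$-packet buffers, every block obeys $\mathrm{Buf}(q,H)$. The proof of Lemma \ref{lem:converse} applies to the blocks, because scheduled labels still intersect pairwise, all labels have size at most $\kappa_J$, and all arrays of a class occur equally often. The throughput of a route is at most that of any of its blocks. By \eqref{eq:avg}, the total PU throughput is thus at most
\[
\sum_{j=1}^Jn^{J-j}\bar\lambda_j=p_J\sum_{j=1}^J\frac{\bar\lambda_j}{p_j}\le(\theta_q+\delta)\lambda^*.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:delay}(b)]
Apply Lemma \ref{lem:converse} without storage limits, with $\tau=\lceil H/(1-\alpha)^2\rceil$ and $\lambda_k=p_j$ on class $j$. Rost's theorem \cite{Rost} states that, in this tandem, the time at which packet $\lfloor xH\rfloor$ crosses hop $H$, divided by $H$, converges in probability to $(1+\sqrt x)^2$ for each fixed $x>0$. Hence $\eta_H(\tau)/H\to\alpha^2/(1-\alpha)^2$ in probability. Since $\eta_H(\tau)$ is at most a $\mathrm{Poisson}(\tau)$ variable, the means converge too:
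\[
\E\eta_H(\tau)=\frac{\alpha^2H}{(1-\alpha)^2}+o(H).
\]

Put $d=(1-\delta)H/(1-\alpha)$, which is less than $\tau$. Suppose that every route $k$ has throughput at least $\alpha\lambda_k$ and mean delay at most $d/\lambda_k$. Then $\bar b_j\le d\,\bar\lambda_j/p_j$, so the left side of \eqref{eq:converse} is at least $(\tau-d)\alpha$. It follows that
\[
d\ \ge\ \tau-\frac{\alpha H}{(1-\alpha)^2}-o(H)\ =\ \frac{H}{1-\alpha}-o(H),
\]
which is false for large $H$.
\end{proof}

\section{Elastic and Inelastic Algorithms for the CRN}

The scheduler of Subsection 3.2 is built from a known point of $\Lambda$. The algorithms of this section use only the current queues and the current ON set. Both work with fixed routes.

\subsection{Hop Weights}

Let $0<\gamma\le1$. Nonnegative functions $w_i(h)$ of the queue lengths of a route are \emph{$\gamma$-admissible} if there is a function $g$, with $g(h)-h_1$ bounded on $\X$, such that for all $h\in\X$:
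\begin{itemize}
\item[(W1)] every hop of positive weight is enabled;
\item[(W2)] $g(h+\one_S)-g(h)\ge\sum_{i\in S}w_i(h)$ whenever the hops in $S$ have positive weight and no two are consecutive;
\item[(W3)] $\sum_iw_i(h)\ge\gamma$.
\end{itemize}
The weights of Lemma \ref{lem:iso} are $\theta(C)$-admissible. For a two-hop route whose relay holds $U$ out of $q$ packets, they are $(q-U)/(q+1)$ and $U/(q+1)$. These are the back-pressure weights for a full source and an empty destination. For longer routes they involve a stationary law that may be costly to compute, so we also give explicit weights for the buffer rule.

For $\mathrm{Buf}(q,H)$ with $q\ge4$, let $\beta=4/(3q)$ and $u_i=h_i+iq/2$. Define
\begin{equation}\label{eq:explicit}
F(h)=\sum_{(i,j):\,|i-j|=1}e^{-3\beta u_i+\beta u_j},
\qquad
\tilde w_i(h)=\frac{[F(h)-F(h+e_i)]^+}{2\beta F(h)},
\end{equation}
where the sum is over ordered pairs. These weights depend only on the queue lengths, and they take $O(H)$ operations to evaluate.

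\begin{lemma}\label{lem:explicit}
The weights \eqref{eq:explicit} are $(1-\frac{10}{3q})$-admissible, and $\theta(\mathrm{Buf}(q,H))\ge1-\frac{10}{3q}$.
\end{lemma}

\begin{proof}
Write $\Delta_i=F(h)-F(h+e_i)$. Then
\[
\Delta_i=e^{-2\beta u_i}\sum_{j:\,|j-i|=1}\psi(u_j-u_i),
\qquad
\psi(y)=(1-e^{-3\beta})e^{\beta y}-(e^\beta-1)e^{-3\beta y}.
\]
The function $\psi$ is increasing. Using $1-e^{-3\beta}\le3\beta$ and $e^\beta-1\ge\beta$, we find
\[
\psi(-q/2)+\psi(q/2)\le2\beta\big(3\cosh(2/3)-\cosh2\big)<0 .
\]
In particular $\psi(-q/2)<0$. Neighboring hops satisfy $|u_j-u_i|\le q/2$, and a hop $i$ that is not enabled has a neighbor $j$ with $u_j-u_i=-q/2$. Such a hop has $\Delta_i<0$, which proves (W1).

The second derivative of $e^{-3\beta}+e^\beta$ is at most $10$ on $[0,1]$. Hence
\[
\sum_i\Delta_i=(2-e^{-3\beta}-e^\beta)F(h)\ge(2\beta-5\beta^2)F(h),
\]
which gives (W3) with $\gamma=1-5\beta/2=1-10/(3q)$.

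Take $g=-(\ln F)/(2\beta)$. Then $g(h)-h_1$ is unchanged by adding a constant to $h$, so it is bounded on $\X$. If no two hops of $S$ are consecutive, then $F(h+\one_S)=F(h)-\sum_{i\in S}\Delta_i$. Now (W2) follows from $-\ln(1-x)\ge x$ for $x<1$.

By the same inequality, the drift of $g$ in the exponential tandem is at least the sum of $\Delta_i/(2\beta F)$ over the enabled hops. The other hops have $\Delta_i<0$, so this drift is at least $\gamma$. Thus $\theta(\mathrm{Buf}(q,H))\ge\gamma$.
\end{proof}

\subsection{The Algorithms}

Give each route $k$ a storage rule and $\gamma_k$-admissible weights $w^k$. Let $V>0$ be a control parameter. All queues start empty.

\textbf{1) Hop/Link Scheduler}: Given route prices $P_k(t)\ge0$ and SU queue lengths $Q_l(t)$, choose a feasible schedule that maximizes
\begin{equation}\label{eq:mw}
\Omega(t)=\sum_kP_k(t)y_k(t)+\sum_lQ_l(t)s_l(t),
\qquad
y_k(t)=\sum_iw_i^k(h^k(t))\,\sigma_i^k(t).
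\end{equation}
Hops and links that contribute zero are left idle. A PU packet is admitted when it crosses its first hop. By (W1), the storage rules hold in every slot.

\textbf{2) Elastic Controller}: The queue $Q_l$ holds the rewards owed to SU $l$. Set
\[
P_k(t)=\Big[V-\rho_k\sum_{l\in\mathcal S_k}Q_l(t)\Big]^+,
\qquad
Q_l(t+1)=[Q_l(t)-s_l(t)]^++\sum_{k:\,l\in\mathcal S_k}\rho_k\sigma_1^k(t).
\]

\textbf{3) Inelastic Controller}: The PU requires total rate $a_P$, and SU $l$ has a continuous concave utility $f_l$ on $[0,1]$. SU $l$ admits an amount $A_l(t)\in[0,1]$ that maximizes $Vf_l(A)-Q_l(t)A$. Set $P_k(t)=Z(t)$ for all $k$, where
\[
Z(t+1)=\Big[Z(t)-\sum_ky_k(t)\Big]^++a_P,
\qquad
Q_l(t+1)=[Q_l(t)-s_l(t)]^++A_l(t).
\]

The elastic algorithm combines parts 1 and 2, and the inelastic algorithm combines parts 1 and 3.

\begin{theorem}\label{thm:alg}
There is a constant $B$, which may depend on the network and the weights but not on $V$, such that the following hold.
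\begin{itemize}
\item[(a)] The elastic algorithm keeps $Q_l(t)\le V+\sum_k\rho_k$ at all times. For every $\lambda$ with $(\lambda,r(\lambda))\in\Lambda$, it achieves
\[
\liminf_{T\to\infty}\frac1T\sum_k\E h^k_{H_k}(T)\ge\sum_k\gamma_k\lambda_k-\frac BV .
\]
\item[(b)] Suppose that $(\lambda,r)\in\Lambda$ and $\sum_k\gamma_k\lambda_k\ge a_P$. The inelastic algorithm gives the PU total throughput at least $a_P$, has $\E Q_l(T)/T\to0$ for all $l$, and achieves
\[
\liminf_{T\to\infty}\sum_lf_l\Big(\frac1T\sum_{t<T}\E A_l(t)\Big)\ge\sum_lf_l(r_l)-\frac BV .
\]
\end{itemize}
\end{theorem}

\emph{Remark 4 (Optimality):} The PU storage does not depend on $V$. With $q$-packet buffers and the weights of Lemma \ref{lem:iso}, the elastic algorithm achieves at least $\theta_q\lambda^*-B/V$. By Theorem \ref{thm:one}, no algorithm can guarantee a larger multiple of $\lambda^*$ in all networks.

\emph{Remark 5 (Complexity):} As in \cite{XE}, maximizing \eqref{eq:mw} is a centralized maximum weight independent set problem. The weights of a route also use the queue lengths along that whole route.

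\subsection{Proof of Theorem \ref{thm:alg}}

Let $\E_t$ denote expectation given the history before slot $t$. Compare \eqref{eq:mw} with the stationary scheduler of any $(\lambda,r)\in\Lambda$. By (W3),
\begin{equation}\label{eq:compare}
\E_t\Omega(t)\ge\sum_kP_k(t)\gamma_k\lambda_k+\sum_lQ_l(t)r_l .
\end{equation}
Put $\phi_k(t)=g_k(h^k(t))-h_1^k(t)$, which is bounded. Consecutive hops conflict, so (W2) gives
\begin{equation}\label{eq:corr}
y_k(t)\le\sigma_1^k(t)+\phi_k(t+1)-\phi_k(t).
\end{equation}

(a) A route with $\rho_k\ge1$ has price zero when one of its relays has $Q_l\ge V$. This gives the bound on $Q_l$.

Let $L(t)=\frac12\sum_lQ_l(t)^2$. Square the queue dynamics, note that $\sigma_1^k(t)=0$ when $P_k(t)=0$, and apply \eqref{eq:corr}. For a constant $B_0$ independent of $V$, we obtain
\begin{align*}
L(t+1)-L(t)-V\sum_k\sigma_1^k(t)
&\le B_0-\sum_kP_k(t)\sigma_1^k(t)-\sum_lQ_l(t)s_l(t)\\
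&\le B_0-\Omega(t)+\sum_kP_k(t)\big(\phi_k(t+1)-\phi_k(t)\big).
\end{align*}
Using \eqref{eq:compare} with $r=r(\lambda)$, and then $\gamma_k\le1$, we have
\[
\E_t\Omega(t)\ge\sum_k\gamma_k\lambda_k\Big(P_k(t)+\rho_k\sum_{l\in\mathcal S_k}Q_l(t)\Big)\ge V\sum_k\gamma_k\lambda_k .
\]
Each price lies in $[0,V]$, and its change in one slot is bounded independently of $V$. Summation by parts therefore gives
\[
\sum_{t<T}\sum_kP_k(t)\big(\phi_k(t+1)-\phi_k(t)\big)\le B_1(T+V)
\]
for a constant $B_1$ independent of $V$. Sum the drift inequality over $t<T$, take expectations, and use $L(0)=0\le L(T)$. This yields
\[
V\sum_k\E h_1^k(T)\ge TV\sum_k\gamma_k\lambda_k-(B_0+B_1)T-B_1V .
\]
Since $h_1^k-h^k_{H_k}$ is bounded, part (a) follows.

(b) Let $L(t)=\frac12Z(t)^2+\frac12\sum_lQ_l(t)^2$. The variables $y_k(t)$ are bounded, so for a constant $B$ independent of $V$,
\begin{align*}
&L(t+1)-L(t)-V\sum_lf_l(A_l(t))\\
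&\qquad\le B+a_PZ(t)+\sum_l\big(Q_l(t)A_l(t)-Vf_l(A_l(t))\big)-\Omega(t).
\end{align*}
By the choice of $A_l(t)$, replacing it by $r_l$ can only increase the right side. By \eqref{eq:compare} and $\sum_k\gamma_k\lambda_k\ge a_P$, the conditional expectation of the right side is then at most $B-V\sum_lf_l(r_l)$.

Summing over $t<T$ and applying Jensen's inequality gives the utility bound. The same sum gives $\E L(T)=O(T)$, so $\E Z(T)$ and $\E Q_l(T)$ are $O(\sqrt T)$. Finally, the dynamics of $Z$ imply
\[
\sum_{t<T}\sum_ky_k(t)\ge a_PT-Z(T).
\]
By \eqref{eq:corr}, the left side exceeds the number of delivered PU packets by at most a constant. The PU throughput is therefore at least $a_P$. \qed

\section{Conclusions and Future Works}

For fixed routes with per-route queues and unit-rate links, the worst-case throughput of a storage rule over all conflict graphs is that of the exponential tandem under the same rule. This gives exact formulas for windows and for one-packet buffers, a buffer bound independent of network size, and the asymptotically exact worst-case mean delay. The results do not cover adaptive routing with one queue per node, or buffers shared between routes. It also remains to find the exact worst case for restricted interference models, such as geometric conflict graphs.

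\end{document}
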